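\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\JM}{J_{Max}}
\newcommand{\JA}{J_{Ave}}
\newcommand{\JT}{J_{TH}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}

\begin{document}

\title{On the Capacity and the Exact Jamming Threshold of\\ Packetized Multi-Antenna Gaussian Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game between a packetized Gaussian link and a jammer with peak power $\JM$ and average power $\JA$. Firouzbakht, Noubir and Salehi showed that, above a threshold on $\JA$, a single-antenna transmitter that chooses one rate per packet does no better than under constant jamming at $\JM$. We solve the game for general packet codes, arbitrary jamming waveforms and any numbers of antennas. We assume that the channel matrices are fixed and known, that packets are long and decoded separately, that the nodes share a secret key, and that the jammer does not observe the transmitted signal. The capacity is a limit of explicit convex programs, with an explicit error bound, and Gaussian superposition codes approach it. It equals the capacity under constant jamming at $\JM$ if and only if $\JA\ge\JT$, and we give a formula for $\JT$, which is always less than $\JM/2$. For a single-antenna link with noise power $N$ we find the capacity in parametric closed form, and $\JT=\JM^2/(2(N+\JM))$. This threshold is independent of the transmitter's power, whereas the single-rate threshold tends to zero as that power grows.
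\end{abstract}

\noindent\textbf{Keywords:} Jamming, expected capacity, superposition coding, MIMO, zero-sum games.

\section{Introduction}\label{Sec:Intro}

Most wireless links carry data in packets, and the rate of a packet is chosen before the interference that it will meet is known. A jammer can exploit this by varying its power from one packet to the next. A cautious transmitter then wastes the quiet packets, and an aggressive one loses the noisy packets.

Firouzbakht, Noubir and Salehi~\cite{FNS12} modeled this conflict as a zero-sum game on a scalar Gaussian channel. The transmitter picks one rate per packet, and the jammer picks a noise power subject to a peak limit $\JM$ and an average limit $\JA$. Their main theorem gives a threshold, smaller than $\JM$, such that a jammer with a larger average power holds the link to the rate for constant jamming at $\JM$. They later treated arbitrary power levels and payoffs~\cite{FNS14} and a non-zero-sum version~\cite{FNS15}. Frequency hopping was added in~\cite{HAK16}, and fixed-rate outage games were studied in~\cite{HN87,AWK08}. In these games a packet is either delivered whole or lost. The threshold of~\cite{FNS12,FNS14} therefore describes one family of transmission schemes, and it does not say what a jammer can enforce against every code.

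Layered codes allow part of a packet to survive. This is the broadcast approach of Cover~\cite{Cover72} and of Shamai and Steiner~\cite{SS03}, and its figure of merit is the expected capacity~\cite{EGL10}. The authors of~\cite{FNS12} also proposed superposition coding against jamming~\cite{FNS11,FNSml}.\footnote{We cite these two papers from memory and have not compared their formulas with ours. We claim no priority for the use of layering, or for its benefit, on a single-antenna link.} With several antennas there is a basic obstacle. The possible channel states are not degraded versions of one another, and the survey~\cite{TSS21} reports that the optimal broadcast strategy for multi-antenna channels is unknown. When the jammer has only a peak limit, layering is not needed, and the capacity is known~\cite{HN88,VBG03}.

In this work we determine the capacity and the threshold of the jamming game over all packet codes, for arbitrary channel matrices. The assumptions are those listed in the abstract, and Section~\ref{Sec:System} makes them precise. We do not find the best code for every prescribed distribution of the jamming covariance. We show that one chain of Gaussian layers is optimal against the \emph{worst} distribution, and this is what the game requires. To our knowledge, neither the multi-antenna capacity nor its threshold was known.

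Our results are the following.
\begin{itemize}
\item The game has a limiting value, the capacity. A convex program with $K+1$ jamming levels gives it to within $O(1/K)$. Superposition codes with fixed rates and covariances approach it, so randomizing the rate or the power gives no further gain (Theorem~\ref{Th:Capacity}).
\item We find the exact threshold $\JT$. At or above it, no code beats the rate for constant jamming at $\JM$. Below it, some code does so against every jammer. Always $\JT<\JM/2$, and the constant $1/2$ cannot be lowered (Theorems~\ref{Th:Threshold} and~\ref{Th:Powerful}).
\item For the single-antenna link of~\cite{FNS12} we solve the game explicitly. The semi-uniform distribution, used there as an approximation, is exactly optimal at $\JT$. For every $0<\JA<\JT$, the capacity strictly exceeds the value of the continuous single-rate game (Theorem~\ref{Th:Weak} and Section~\ref{Sec:Single}).
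\end{itemize}

The proofs use several known ideas. The variables of the convex program come from uplink--downlink and minimax duality~\cite{VJG03,VBG03,Yu06}. The decoder uses a Gaussian metric against non-Gaussian interference, as in~\cite{Lapidoth96,DC01}. The converse uses the smoothing method of Liu, van Handel and Verd\'u~\cite{LHV18}, the channel enhancement of Weingarten, Steinberg and Shamai~\cite{WSS06}, and Bergmans' entropy power argument~\cite{Bergmans74}. Making the payoff affine in the jamming power is an idea already present in~\cite{FNS12}.

Section~\ref{Sec:System} describes the link and defines its capacity. Section~\ref{Sec:Game} introduces a finite-dimensional game. Section~\ref{Sec:Char} shows that this game determines the capacity and derives the threshold. Section~\ref{Sec:Analysis} treats powerful and weak jammers, Section~\ref{Sec:Single} compares our results with the single-rate game, and Section~\ref{Sec:Conclusion} concludes. The two coding lemmas are proved in the appendices.

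\begin{table}[t]
\centering
\caption{Notation}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline\hline
$H,\ G,\ N$ & Transmitter's channel, jammer's channel, noise covariance\\
$d,\ n$ & Dimension of the transmitter's input, packet length\\
$P_T$ & Transmitter's average power\\
$\JM,\ \JA,\ \JT$ & Jammer's peak power, average power and threshold\\
\hline
$j_k,\ y_k,\ t_k$ & Jamming level, its probability, cumulative probability\\
$\Lambda_k$ & Jamming covariance at level $j_k$\\
$S_k,\ \rho_k$ & Design matrix of layer $k$, rate delivered at level $j_k$\\
\hline
$R(j)$ & Capacity when the jammer may use power $j$ in every packet\\
$C(\JA),\ C_K(\JA)$ & Capacity, value of the game with $K+1$ levels\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{Sec:System}

Logarithms are natural. For symmetric matrices, $\succeq$ is the positive semidefinite order, $\lambda_{\max}$ is the largest eigenvalue, and $(\cdot)_+$ is the positive part.

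\subsection{Channel Model}

A packet occupies $n$ uses of the real channel
\begin{equation}\label{Eq:Channel}
Y_i=HX_i+GW_i+Z_i,\qquad 1\le i\le n .
\end{equation}
Here $X_i\in\mathbb{R}^d$ is the transmitted vector, $W_i$ is the jamming vector, and the $Z_i$ are independent $\cN(0,N)$ vectors with $N\succ0$. The matrices $H\ne0$ and $G$ have arbitrary compatible sizes and arbitrary ranks. All three matrices are fixed and known to everyone. Complex and multi-carrier channels are special cases. The \emph{single-antenna link} of~\cite{FNS12} is the scalar case $H=G=1$. Throughout, $P_T,\JM,\JA>0$.

\subsection{Jammer Model}

The jammer chooses any random waveform $W=(W_1,\dots,W_n)$ such that
\begin{equation}\label{Eq:Jammer}
\|W\|^2\le n\JM\ \text{ almost surely},\qquad \Ex\|W\|^2\le n\JA .
\end{equation}
It may send bursts or non-Gaussian signals, and it may steer its beam within a packet. It knows the coding scheme, but $W$ is independent of the data, the noise and the key introduced next.

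\subsection{Transmitter Model}

The transmitter and the receiver share a random key $\omega$ of unrestricted size, which includes all the randomness that they use. A packet carries $L_n$ \emph{frames} $M=(M_1,\dots,M_{L_n})$. Given $\omega$, the frames are independent, and $M_f$ is uniform on a finite set of size $e^{\ell_f}$. The lengths $\ell_f\ge0$ are bounded functions of $\omega$.

A \emph{code} consists of the key distribution, the lengths, an arbitrary encoder $X=X(M,\omega)$ with $\Ex\|X\|^2\le nP_T$, and arbitrary decoders $\widehat M_f(Y,\omega)$. Its payoff is the expected rate of correctly decoded frames,
\begin{equation}\label{Eq:Payoff}
\Pi_n=\frac1n\,\Ex\sum_{f=1}^{L_n}\ell_f\,\mathbf 1\{\widehat M_f=M_f\}.
\end{equation}
This covers random rate adaptation, random power control and layered codes with any decoding order. The transmitter of~\cite{FNS12} uses one frame of nonzero length.

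We fix any sequence with $L_n\to\infty$ and $L_n/n\to0$. The second condition is needed, because with a linear number of one-bit frames a receiver earns a positive payoff by guessing. If the quantities
\[
\underline C^{(n)}=\sup_{\text{codes}}\ \inf_{\text{jammers}}\Pi_n
\qquad\text{and}\qquad
\overline C^{(n)}=\inf_{\text{jammers}}\ \sup_{\text{codes}}\Pi_n
\]
have a common limit, we call it the \emph{capacity} $C(\JA)$.

\section{Game Model}\label{Sec:Game}

We now define a finite-dimensional game on a set of levels $0\le j_0<\dots<j_K\le\JM$. Its connection with codes is established in Section~\ref{Sec:Char}.

\subsection{The Jammer's Strategy Set}

The jammer chooses a probability vector $y=(y_0,\dots,y_K)$ on the levels. We write $t_k=y_0+\dots+y_k$, and we let $\mathbb Y(a)$ be the set of those $y$ with $\sum_k y_kj_k\le a$.

\subsection{The Transmitter's Strategy Set}

For a symmetric matrix $S$ of the same size as $N$, define the cost
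\begin{equation}\label{Eq:Cost}
c(j,S)=\tr(NS)+j\,\lambda_{\max}(G^TSG)
=\max_{\Lambda\succeq0,\ \tr\Lambda=j}\tr\big((N+G\Lambda G^T)S\big).
\end{equation}
A \emph{design} is a tuple $\mathbf S=(S_0,\dots,S_K)$ of positive semidefinite matrices with
\begin{equation}\label{Eq:Design}
\sum_{k=0}^K c(j_k,S_k)\le P_T .
\end{equation}
The designs form a convex set, which is compact because $N\succ0$. The matrix $S_k$ describes a layer that withstands jamming power $j_k$. The transmit covariance of that layer is derived from the design in Appendix~\ref{App:Code}.

\subsection{The Payoff Function}

For a design, put
\begin{equation}\label{Eq:Rho}
B_k=I+H^T(S_k+\dots+S_K)H,\qquad \rho_k=\tfrac12\log\det B_k ,
\end{equation}
with $B_{K+1}=I$ and $\rho_{K+1}=0$. The payoff is $\sum_k y_k\rho_k$. It is continuous, concave in $\mathbf S$ and linear in $y$. The next lemma describes the transmitter's best responses.

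\begin{lem}\label{Lem:KKT}
A design $\mathbf S$ maximizes $\sum_ky_k\rho_k$ for a given $y$ if and only if there are $w>0$ and matrices $\Lambda_k\succeq0$ with $\tr\Lambda_k=j_k$ for which
\[
\Sigma_k=N+G\Lambda_kG^T,\qquad E_k=w\sum_{l\le k}y_lB_l^{-1},\qquad D_k=\Sigma_k-HE_kH^T
\]
satisfy
\begin{align}
\tr(\Sigma_kS_k)&=c(j_k,S_k) &&(0\le k\le K),\label{Eq:Ka}\\
D_k\succeq0,\quad D_kS_k&=0 &&(0\le k\le K),\label{Eq:Kb}\\
\tr(wI-E_K)&=P_T. \label{Eq:Kc}
\end{align}
\end{lem}

\begin{proof}
The zero design satisfies \eqref{Eq:Design} strictly. By Lagrange duality, $\mathbf S$ is optimal if and only if, for some $\mu\ge0$, it maximizes
\[
\sum_k y_k\log\det B_k-\mu\sum_kc(j_k,S_k)
\]
over all positive semidefinite tuples, with equality in \eqref{Eq:Design} when $\mu>0$. The first sum is unbounded because $H\neq0$, so $\mu>0$. Put $w=1/\mu$.

The gradient of the first sum with respect to $S_k$ is $\mu HE_kH^T$. The subgradients of $c(j_k,\cdot)$ at $S_k$ are the matrices $N+G\Lambda G^T$ with $\Lambda$ attaining the maximum in \eqref{Eq:Cost}. Hence \eqref{Eq:Ka} and \eqref{Eq:Kb} are the necessary and sufficient conditions for a maximum of this concave function on the product of cones. When they hold,
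\[
\sum_kc(j_k,S_k)=\sum_k\tr\big(E_k(B_k-B_{k+1})\big)
=w\sum_ly_l\tr\big(B_l^{-1}(B_l-I)\big)=\tr(wI-E_K).
\]
So equality in \eqref{Eq:Design} is the same as \eqref{Eq:Kc}.
\end{proof}

We call a tuple $(\mathbf S,y,w,\Lambda)$ with these properties \emph{matched}.

\section{Game Characterization}\label{Sec:Char}

We first show that the capacity exists and is given by the finite-dimensional game. We then locate the threshold.

\subsection{Existence and Value of the Capacity}

A matched tuple supplies both a code and a jammer. The next two lemmas are proved in Appendices~\ref{App:Code} and~\ref{App:Converse}.

\begin{lem}\label{Lem:Code}
Fix a matched tuple and $\eta>0$. For all large $n$ there is a Gaussian superposition code, with at most $K+1$ layers of fixed rates and covariances, that has the following property. For every $k$, its payoff against every waveform with $\|W\|^2\le nj_k$ is at least $\rho_k-\eta$.
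\end{lem}

\begin{lem}\label{Lem:Converse}
Fix a matched tuple and $0<\epsilon<1$. Let the jammer draw $k$ from $y$ and send i.i.d.\ $\cN(0,(1-\epsilon)\Lambda_k)$ vectors, conditioned on $\|W\|^2\le nj_k$. Against this jammer,
\[
\limsup_{n\to\infty}\ \sup_{\text{codes}}\Pi_n\le\sum_ky_k\rho_k+d\log\frac1{1-\epsilon}.
\]
\end{lem}

Applied to a single level $j$, the lemmas show that
\begin{equation}\label{Eq:R}
R(j)=\max\Big\{\tfrac12\log\det(I+H^TSH):\ S\succeq0,\ c(j,S)\le P_T\Big\}
\end{equation}
is the capacity when the jammer may use power $j$ in every packet. This is the known worst-case capacity~\cite{HN88,VBG03}. On the single-antenna link, $R(j)=\frac12\log(1+P_T/(N+j))$.

For the full game, take $K\ge1$, $\Delta=\JM/K$ and $j_k=k\Delta$. Define
\begin{align}
C_K(a)&=\max_{\mathbf S}\ \min_{y\in\mathbb Y(a)}\ \sum_ky_k\rho_k \notag\\
&=\max\big\{v-\lambda a:\ v\in\mathbb R,\ \lambda\ge0,\ \mathbf S\text{ a design},\ \rho_k\ge v-\lambda j_k\text{ for all }k\big\}. \label{Eq:Program}
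\end{align}
The second form follows by linear programming duality in $y$, and it is a convex program.

\begin{theorem}\label{Th:Capacity}
In the model of Section~\ref{Sec:System} the capacity exists. For every $K\ge1$,
\begin{equation}\label{Eq:Sandwich}
C_K(\JA)-\frac{R(0)\,\JM}{K\JA}\ \le\ C_K(\JA+\Delta)\ \le\ C(\JA)\ \le\ C_K(\JA).
\end{equation}
It is approached by Gaussian superposition codes with fixed rates and covariances.
\end{theorem}

\begin{proof}
By the minimax theorem, the game defining $C_K(a)$ has a saddle point for each $a\ge0$. Lemma~\ref{Lem:KKT} extends the saddle point to a matched tuple.

Take $a=\JA$. The jammer of Lemma~\ref{Lem:Converse} satisfies \eqref{Eq:Jammer}. Letting $\epsilon\to0$ gives $\limsup_n\overline C^{(n)}\le C_K(\JA)$.

Now take $a=\JA+\Delta$ and use the code of Lemma~\ref{Lem:Code}. Given any jammer, round $\|W\|^2/n$ up to the nearest level. The distribution $y'$ of the result lies in $\mathbb Y(\JA+\Delta)$. Conditioning on $W$ gives
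\[
\Pi_n\ge\sum_ky'_k\rho_k-\eta\ge C_K(\JA+\Delta)-\eta .
\]
Hence $\liminf_n\underline C^{(n)}\ge C_K(\JA+\Delta)$.

Finally, let $y\in\mathbb Y(\JA+\Delta)$. Moving a fraction $\Delta/(\JA+\Delta)$ of each of its masses to level $0$ gives an element of $\mathbb Y(\JA)$. Every design has $0\le\rho_k\le\rho_0\le R(0)$, so the move raises the payoff by at most $R(0)\Delta/\JA$. This proves the first inequality in \eqref{Eq:Sandwich}. Since $\underline C^{(n)}\le\overline C^{(n)}$ and $K$ is arbitrary, the two sequences have a common limit, and it satisfies \eqref{Eq:Sandwich}.
\end{proof}

\subsection{The Exact Jamming Power Threshold}

The threshold can be computed from the solution of the problem with constant jamming power. Let $S_*$ attain $R(\JM)$ in \eqref{Eq:R}, and set
\begin{equation}\label{Eq:A}
B_*=I+H^TS_*H,\qquad w_*=\frac{P_T}{\tr(I-B_*^{-1})},\qquad A=w_*HB_*^{-1}H^T .
\end{equation}
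The matrix $B_*$ is unique because $\log\det$ is strictly concave, and $B_*\ne I$ because $R(\JM)>0$. So $A$ is well defined and nonzero. For $0\le j\le\JM$ let
\begin{equation}\label{Eq:F}
F(j)=\min\{c(j,S):\ S\succeq0,\ \tr(AS)=1\}.
\end{equation}

\begin{theorem}\label{Th:Threshold}
In the model of Section~\ref{Sec:System}, $F$ is a concave distribution function on $[0,\JM]$ with $F(0)>0$. Let
\begin{equation}\label{Eq:JTH}
\JT=\int_0^{\JM}\big(1-F(j)\big)\,dj
\end{equation}
be its mean. Then
\[
C(\JA)=R(\JM)\ \text{ if }\JA\ge\JT,\qquad C(\JA)>R(\JM)\ \text{ if }\JA<\JT .
\]
Moreover, $\JT\le\frac12\big(1-F(0)\big)\JM<\frac12\JM$.
\end{theorem}

\begin{proof}
Since $N\succ0$, the minimum in \eqref{Eq:F} is attained and positive. As a minimum of nondecreasing affine functions, $F$ is nondecreasing and concave.

Apply Lemma~\ref{Lem:KKT} to $S_*$ and the single level $\JM$. Condition \eqref{Eq:Kc} gives $w=w_*$, and then \eqref{Eq:Kb} gives $\Sigma_0\succeq A$. Hence $c(\JM,S)\ge\tr(AS)$ for all $S\succeq0$. By \eqref{Eq:Ka}, \eqref{Eq:Kb} and \eqref{Eq:A},
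\begin{equation}\label{Eq:Tight}
c(\JM,S_*)=\tr(AS_*)=P_T .
\end{equation}
Thus $F(\JM)=1$. The concave function $F$ lies above its chord, which gives the bound on $\JT$.

The design $(0,\dots,0,S_*)$ shows that $C(\JA)\ge R(\JM)$ for all $\JA$. To decide when equality holds we use the identity
\begin{equation}\label{Eq:Tangent}
\tr\big(B_*^{-1}(B_k-B_*)\big)=\frac1{w_*}\Big(\sum_{l\ge k}\tr(AS_l)-P_T\Big),
\end{equation}
which holds for every design by \eqref{Eq:A}.

\emph{Suppose that $\JA\ge\JT$.} Draw a power from $F$ and round it up to a level. The resulting $y$ has $t_k=F(j_k)$ and lies in $\mathbb Y(\JA+\Delta)$. By concavity of $\log\det$, the quantity $2(\rho_k-R(\JM))$ is at most \eqref{Eq:Tangent}. So every design satisfies
\[
2w_*\Big(\sum_ky_k\rho_k-R(\JM)\Big)\le\sum_lF(j_l)\tr(AS_l)-P_T\le\sum_lc(j_l,S_l)-P_T\le0 .
\]
Therefore $C_K(\JA+\Delta)\le R(\JM)$. Letting $K\to\infty$ in \eqref{Eq:Sandwich} gives $C(\JA)\le R(\JM)$.

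\emph{Suppose that $\JA<\JT$.} Fix $K$ with $\Delta<\JT-\JA$. Let $T_k$ attain the minimum defining $F(j_k)$, and put
\[
\sigma=\Delta\sum_{k<K}F(j_k)\le\int_0^{\JM}F(j)\,dj=\JM-\JT .
\]
For small $\epsilon>0$, take
\[
S_k=\epsilon\Delta\,T_k\quad(k<K),\qquad S_K=(1-\epsilon\sigma/P_T)\,S_* .
\]
By \eqref{Eq:Tight} the total cost is $P_T$, so this is a design. It has $B_k-B_*=O(\epsilon)$ and
\[
\sum_{l\ge k}\tr(AS_l)-P_T=\epsilon(\JM-j_k-\sigma)\ge\epsilon(\JT-j_k).
\]
Expand $\log\det$ about $B_*$ and use \eqref{Eq:Tangent}. Uniformly over $y\in\mathbb Y(\JA+\Delta)$, we obtain
\[
\sum_ky_k\rho_k\ge R(\JM)+\frac{\epsilon}{2w_*}(\JT-\JA-\Delta)-O(\epsilon^2).
\]
For small $\epsilon$ the right side exceeds $R(\JM)$. Hence $C(\JA)\ge C_K(\JA+\Delta)>R(\JM)$.
\end{proof}

\section{Game Analysis}\label{Sec:Analysis}

Following~\cite{FNS12}, we call the jammer \emph{powerful} if $\JA\ge\JT$ and \emph{weak} otherwise. We give explicit strategies for a powerful jammer on any link, and an explicit solution for a weak jammer on the single-antenna link.

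\subsection{Powerful Jammer}

For $0\le t\le1$, let $\phi(t)$ be the least power with which the jammer can make the total noise covariance dominate $tA$:
\begin{equation}\label{Eq:Phi}
\phi(t)=\min\{\tr\Lambda:\ \Lambda\succeq0,\ N+G\Lambda G^T\succeq tA\}.
\end{equation}

\begin{theorem}\label{Th:Powerful}
The following statements hold in the model of Section~\ref{Sec:System}.
\begin{enumerate}
\item $\JT=\int_0^1\phi(t)\,dt$. If $G=I$, then $\JT=\int_0^1\tr(tA-N)_+\,dt$.
\item Suppose that $\JA\ge\JT+\Delta$, and let $t_k=F(j_k)$. There are $\Lambda_k\succeq0$ with $\tr\Lambda_k=j_k$ and $N+G\Lambda_kG^T\succeq t_kA$. For any such choice, the jammer described in Lemma~\ref{Lem:Converse} satisfies \eqref{Eq:Jammer} and holds every code to $R(\JM)+d\log\frac1{1-\epsilon}+o(1)$.
\item Suppose that $H=G=I$. Let $N_1,\dots,N_d$ be the eigenvalues of $N$, and let $\beta$ solve $\sum_i(\beta-N_i)_+=\JM$. Then, for every $P_T$,
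\[
\JT=\frac1{2\beta}\sum_{i=1}^d(\beta-N_i)_+^2 .
\]
In particular, the single-antenna link has
\begin{equation}\label{Eq:ScalarTH}
\JT=\frac{\JM^2}{2(N+\JM)},\qquad F(j)=\frac{N+j}{N+\JM}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The inequality $t\le F(j)$ says that $c(j,S)\ge t\tr(AS)$ for all $S\succeq0$. Equivalently,
\[
\min_{S\succeq0,\ \tr S=1}\ \ \max_{\Lambda\succeq0,\ \tr\Lambda=j}\tr\big((N+G\Lambda G^T-tA)S\big)\ge0 .
\]
By the minimax theorem, this holds exactly when some $\Lambda\succeq0$ of trace $j$ satisfies $N+G\Lambda G^T\succeq tA$. Adding a positive multiple of $I$ to $\Lambda$ preserves that inequality, so the condition is $\phi(t)\le j$. Thus $\phi$ is the quantile function of $F$, and its integral is the mean $\JT$.

If $G=I$, then $(tA-N)_+$ is feasible in \eqref{Eq:Phi}. Restricting any feasible $\Lambda$ to the positive eigenspace of $tA-N$ shows that $\tr\Lambda\ge\tr(tA-N)_+$.

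(2) The matrices exist by the proof of part 1, and the mean of $y$ is at most $\JT+\Delta$. Take $\mathbf S=(0,\dots,0,S_*)$ and $w=w_*$. Then $HE_kH^T=t_kA$, so $D_k\succeq0$, and \eqref{Eq:Kc} holds. By \eqref{Eq:Tight},
\[
P_T=\tr(AS_*)\le\tr(\Sigma_KS_*)\le c(\JM,S_*)=P_T .
\]
This gives \eqref{Eq:Ka} and $D_KS_*=0$. The tuple is therefore matched, and Lemma~\ref{Lem:Converse} applies.

(3) Work in an eigenbasis of $N$ and use the double water-filling of~\cite{HN88}. Let $w>\beta$ solve $\sum_i(w-\max\{\beta,N_i\})_+=P_T$, and put
\[
a_i=\min\{w,\max\{\beta,N_i\}\},\qquad S=\operatorname{diag}(w/a_i-1),\qquad \Lambda=\operatorname{diag}\big((\beta-N_i)_+\big).
\]
For the single level $\JM$ we have $E_0=\operatorname{diag}(a_i)$. The matrix $\Lambda$ is supported where $a_i=\beta$, which is where $S$ is largest, so \eqref{Eq:Ka} holds. The diagonal entries of $D_0$ are nonnegative and vanish unless $a_i=w$, so \eqref{Eq:Kb} holds. The choice of $w$ gives \eqref{Eq:Kc} and $c(\JM,S)=P_T$. Hence $S$ is optimal and $A=\operatorname{diag}(a_i)$.

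Now apply part 1, noting that $a_i=\beta$ if $N_i<\beta$ and that $a_i\le N_i$ otherwise. For $d=1$ we have $A=\beta=N+\JM$, which gives \eqref{Eq:ScalarTH}.
\end{proof}

Letting $N\to0$ in \eqref{Eq:ScalarTH} shows that the constant $1/2$ in Theorem~\ref{Th:Threshold} is the best possible. The distribution in \eqref{Eq:ScalarTH} is an atom at zero plus a uniform density. It is thus semi-uniform in the sense of~\cite{FNS12}.

On a general link, a semi-uniform jammer with one fixed beam pattern is also enough, at a possibly higher cost. Keep $\Lambda_K$ from part 2, and take
\[
\Lambda_k=\frac kK\Lambda_K,\qquad t_k=F(0)+\frac kK\big(1-F(0)\big).
\]
A convex combination of $N\succeq F(0)A$ and $\Sigma_K\succeq A$ gives $\Sigma_k\succeq t_kA$, so the tuple in the proof of part 2 is again matched. This jammer has average power at most $\frac{K+1}{2K}(1-F(0))\JM$.

\subsection{Weak Jammer}

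On a general link, the capacity under a weak jammer is computed from \eqref{Eq:Program} and \eqref{Eq:Sandwich}. On the single-antenna link we can take the limit explicitly. For $\theta>0$, let $b=b(\theta)$ be the largest number in $[0,\JM]$ with
\begin{equation}\label{Eq:b}
N(e^{\theta b}-1)+\int_0^b(e^{\theta j}-1)\,dj\le P_T .
\end{equation}
Put $m=N+(1-e^{-\theta b})/\theta$. Let $\nu_\theta$ be the distribution with mass $N/m$ at zero and density $e^{-\theta j}/m$ on $(0,b]$.

\begin{theorem}\label{Th:Weak}
Consider the single-antenna link with $0<\JA<\JT$. There is a unique $\theta>0$ for which $\nu_\theta$ has mean $\JA$. For this $\theta$,
\begin{equation}\label{Eq:Weak}
C(\JA)=\frac12\log\frac{N+P_T+b}{N+(1-e^{-\theta b})/\theta}-\frac{\theta\JA}2 .
\end{equation}
\end{theorem}

\begin{proof}
The left side of \eqref{Eq:b} is continuous and strictly increasing in each of $\theta,b>0$. So $b(\theta)$ is continuous and nonincreasing. It equals $\JM$ for small $\theta$ and tends to $0$ as $\theta\to\infty$. The mean of $\nu_\theta$ is therefore continuous, with limit $\JT$ as $\theta\to0$ and limit $0$ as $\theta\to\infty$. It is strictly decreasing, because $d\nu_{\theta'}/d\nu_\theta$ is nonincreasing and nonconstant when $\theta'>\theta$. This proves the first claim. Write $v=\frac12\log\big((N+P_T+b)/m\big)$.

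On this link $S_k=e^{2\rho_k}-e^{2\rho_{k+1}}$, so a design is determined by a sequence $\rho_0\ge\dots\ge\rho_K\ge0$. Define a step function by $\rho(0)=\rho_0$ and $\rho(j)=\rho_k$ on $(j_{k-1},j_k]$. Summation by parts turns \eqref{Eq:Design} into
\begin{equation}\label{Eq:Profile}
N\big(e^{2\rho(0)}-1\big)+\int_0^{\JM}\big(e^{2\rho(j)}-1\big)\,dj\le P_T .
\end{equation}
Let $J\sim\nu_\theta$. For any $\rho\ge0$ satisfying \eqref{Eq:Profile}, Jensen's inequality gives
\begin{equation}\label{Eq:Jensen}
\Ex[2\rho(J)+\theta J]\le\log\Ex\,e^{2\rho(J)+\theta J}
=\log\frac{Ne^{2\rho(0)}+\int_0^be^{2\rho(j)}dj}{m}\le2v .
\end{equation}
Rounding $J$ up to a level shows that $C_K(\JA+\Delta)\le v-\theta\JA/2$.

For the other direction, let $\rho^*(j)=(v-\theta j/2)_+$. The left side of \eqref{Eq:b} equals $e^{\theta b}m-N-b$. Hence $2v\ge\theta b$, with equality if $b<\JM$. The left side of \eqref{Eq:Profile} for $\rho^*$ is therefore $e^{2v}m-N-b=P_T$. The samples $\rho_k=\rho^*(j_k)$ define a step function below $\rho^*$, so they form a design. They satisfy $\rho_k\ge v-\theta j_k/2$, and so $C_K(\JA)\ge v-\theta\JA/2$. Letting $K\to\infty$ in \eqref{Eq:Sandwich} proves \eqref{Eq:Weak}.
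\end{proof}

The proof identifies limiting strategies for both players. The jammer is either silent or draws its power from a truncated exponential distribution. The transmitter arranges its layers so that the delivered rate falls linearly with the jamming power on $[0,b]$.

\section{Comparison with the Single-Rate Game}\label{Sec:Single}

In the continuous game of~\cite[Section~6]{FNS12}, the transmitter picks a level $u\in[0,\JM]$ and earns $R(u)\mathbf 1\{J\le u\}$ against jamming power $J$. The threshold of that game is
\[
\JT^{(1)}=\int_0^{\JM}\Big(1-\frac{R(\JM)}{R(j)}\Big)dj .
\]
The function $(N+j)R(j)$ is strictly increasing, so $R(\JM)/R(j)>F(j)$ for $j<\JM$. Hence $\JT^{(1)}<\JT$. As $P_T\to\infty$, the ratio $R(\JM)/R(j)$ tends to $1$ uniformly. Thus $\JT^{(1)}\to0$, while $\JT$ does not change. The single-rate threshold can therefore understate the power that a jammer needs by an arbitrarily large factor. For example, $N=1$, $\JM=10$ and $P_T=100$ give $\JT^{(1)}\approx2.1$ and $\JT=50/11\approx4.5$.

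Choosing one rate per packet, even at random, is strictly suboptimal for every $0<\JA<\JT$. To see this, note that $\rho(j)=R(u)\mathbf 1\{j\le u\}$ satisfies \eqref{Eq:Profile}. The first inequality in \eqref{Eq:Jensen} is strict for this $\rho$, because $2\rho(J)+\theta J$ is not constant. So $R(u)\,\nu_\theta([0,u])<C(\JA)$ for every $u$. The left side is continuous on $[0,\JM]$, and hence its maximum is also below $C(\JA)$. That maximum is an upper bound on the value of the single-rate game.

\section{Conclusions}\label{Sec:Conclusion}

We determined the capacity of a packetized Gaussian link with known channel matrices and a shared key, against a jammer that has peak and average power limits and does not observe the signal. The threshold effect found in~\cite{FNS12} holds for all packet codes and all antenna configurations. An average power below half of the peak power is always enough to produce it, and \eqref{Eq:JTH} gives the exact amount. On the single-antenna link this amount is strictly larger than the single-rate analysis suggests. Our results are asymptotic in the packet length. They do not cover codes without a shared key or receivers that combine several packets.

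\appendix

\section{The Layered Code}\label{App:Code}

In both appendices we write $\tau_k=wt_k$ and $r_k=\rho_k-\rho_{k+1}\ge0$. If $t_k=0$, then $y_k=0$ and $D_k=\Sigma_k\succ0$, so $S_k=0$ and $r_k=0$. Such levels form an initial segment and contribute nothing. We discard them and renumber, so that $t_0>0$.

\begin{proof}[Proof of Lemma~\ref{Lem:Code}]
\emph{Covariances.} Define
\[
Q_k=\tau_k\big(B_{k+1}^{-1}-B_k^{-1}\big)\succeq0 .
\]
We have $E_0=\tau_0B_0^{-1}$ and $E_{k+1}-E_k=(\tau_{k+1}-\tau_k)B_{k+1}^{-1}$. Induction on $k$ gives
\[
E_k+\sum_{l<k}Q_l=\tau_kB_k^{-1},\qquad E_k+\sum_{l\le k}Q_l=\tau_kB_{k+1}^{-1}.
\]
In particular $\sum_kQ_k=wI-E_K$, which has trace $P_T$ by \eqref{Eq:Kc}. Define the positive definite matrices
\begin{align*}
\Omega_k^-&=\Sigma_k+\sum_{l<k}HQ_lH^T=D_k+\tau_kHB_k^{-1}H^T,\\
\Omega_k^+&=\Omega_k^-+HQ_kH^T=D_k+\tau_kHB_{k+1}^{-1}H^T .
\end{align*}
Since $D_kS_k=S_kD_k=0$ and $H^TS_kH=B_k-B_{k+1}$,
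\[
\Omega_k^-S_k\Omega_k^+=\tau_k^2HB_k^{-1}(B_k-B_{k+1})B_{k+1}^{-1}H^T=\tau_k(\Omega_k^+-\Omega_k^-).
\]
It follows that
\begin{equation}\label{Eq:Inverse}
(\Omega_k^-)^{-1}-(\Omega_k^+)^{-1}=S_k/\tau_k .
\end{equation}
Multiplying by $\Omega_k^+$ and taking determinants, we also get
\begin{equation}\label{Eq:Det}
\frac{\det\Omega_k^+}{\det\Omega_k^-}=\det\big(I+S_kHB_{k+1}^{-1}H^T\big)=\frac{\det B_k}{\det B_{k+1}}=e^{2r_k}.
\end{equation}

\emph{Encoder and decoder.} Fix $\delta>0$. The key consists of $K+1$ independent codebooks. Codebook $k$ has $\lceil e^{n(r_k-2\delta)}\rceil$ independent words, each with i.i.d.\ $\cN(0,Q_k)$ symbols. Each codebook carries one frame, and the transmitter sends the sum of the selected words $X^{(k)}$. The average power is $P_T$.

For sequences $x,u$ of length $n$, let
\[
\imath_k(x,u)=nr_k-\frac12\sum_i(u_i-Hx_i)^T(\Omega_k^-)^{-1}(u_i-Hx_i)+\frac12\sum_iu_i^T(\Omega_k^+)^{-1}u_i .
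\]
The receiver treats the layers in the order $K,K-1,\dots,0$. At stage $k$ it forms $u$ by subtracting from $Y$ the contributions of the words already decoded. It outputs the unique word $x$ of codebook $k$ with $\imath_k(x,u)>n(r_k-\delta)$. If there is no unique such word, it outputs an arbitrary one.

\emph{Error probability.} Fix a waveform with $\|W\|^2\le nj_k$. By considering the first stage at which an error occurs, it suffices to analyze stage $k$ with the true residual $U=Y-H\sum_{l>k}X^{(l)}$.

By \eqref{Eq:Det}, $e^{\imath_k(x,u)}$ is the ratio of the densities of $\prod_i\cN(Hx_i,\Omega_k^-)$ and $\prod_i\cN(0,\Omega_k^+)$ at $u$. A wrong word $\bar X$ is independent of $U$, and $\Omega_k^+=\Omega_k^-+HQ_kH^T$. Hence $\Ex\,e^{\imath_k(\bar X,U)}=1$. By Markov's inequality and the union bound, some wrong word passes the test with probability at most $e^{-n\delta}$.

For the true word, put $\widehat\Lambda=\frac1n\sum_iW_iW_i^T$. The second moment matrices of $U_i-HX_i^{(k)}$ and of $U_i$, averaged over $i$, are $\Omega_k^-+G(\widehat\Lambda-\Lambda_k)G^T$ and $\Omega_k^++G(\widehat\Lambda-\Lambda_k)G^T$. So \eqref{Eq:Inverse} gives
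\[
\frac1n\Ex\,\imath_k(X^{(k)},U)=r_k+\frac1{2\tau_k}\tr\big(G^TS_kG(\Lambda_k-\widehat\Lambda)\big)\ge r_k .
\]
The inequality holds because $\tr(G^TS_kG\Lambda_k)=j_k\lambda_{\max}(G^TS_kG)$ by \eqref{Eq:Ka}, while $\tr\widehat\Lambda\le j_k$.

The statistic is a sum over $i$ of independent quadratic polynomials in Gaussian vectors. The $i$th term has variance $O(1+\|W_i\|^2)$, so the total variance is $O(n)$, uniformly in $W$. By Chebyshev's inequality, the true word fails the test with probability $O(1/n)$.

A waveform with $\|W\|^2\le nj_k$ also satisfies the energy bound for every $l\ge k$. Thus the layers $K,\dots,k$ are all decoded with probability $1-O(1/n)$. Their total length is at least $n(\rho_k-2(K+1)\delta)$. Choosing $2(K+1)\delta<\eta$ completes the proof.
\end{proof}

\section{The Converse for Arbitrary Codes}\label{App:Converse}

We write $\Ent$, $h$ and $\MI$ for entropy, differential entropy and mutual information. We use two published inequalities.

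The first is Borell's reverse hypercontractive inequality~\cite{Borell82} (see also~\cite{LHV18}), with exponents $0$ and $\epsilon$, applied to an indicator function. Let $\xi,\xi'$ be independent copies of a centered Gaussian vector, let $\mathcal E$ be a measurable set, and let $0<\epsilon<1$. Then
\begin{equation}\label{Eq:Borell}
\Ex\log\Pr\big[\sqrt{1-\epsilon}\,\xi+\sqrt\epsilon\,\xi'\in\mathcal E\,\big|\,\xi\big]\ge\frac1\epsilon\log\Pr[\xi\in\mathcal E].
\end{equation}
The second is Lieb's form of the entropy power inequality~\cite{DCT91}. For independent random vectors $V,V'$ of the same dimension, with finite second moments and differential entropies, and for $0\le s\le1$,
\begin{equation}\label{Eq:EPI}
h\big(\sqrt s\,V+\sqrt{1-s}\,V'\big)\ge s\,h(V)+(1-s)\,h(V').
\end{equation}

\begin{proof}[Proof of Lemma~\ref{Lem:Converse}]
Write $\bar\epsilon=1-\epsilon$. For each $k$, the event $\|W\|^2\le nj_k$ on which the jammer conditions has probability $1-o(1)$. Payoffs are nonnegative, so the conditioning multiplies the payoff of any code by at most $1+o(1)$. We may therefore drop it. In state $k$ the total noise is then i.i.d.\ $\cN(0,\Gamma_k)$, where $\Gamma_k=N+\bar\epsilon\,G\Lambda_kG^T$. Fix any code.

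\emph{Step 1: assign each frame to one state.} Send the same $X$ through all $K+1$ states with independent noises, and run the decoder on each output. Let $\cD_k$ be the set of frames decoded correctly in state $k$. The pattern $\cD=(\cD_0,\dots,\cD_K)$ takes at most $e^\kappa$ values, where $\kappa=(K+1)L_n\log2=o(n)$. Define
\[
\cA_k=\cD_k\setminus\bigcup_{l>k}\cD_l,\qquad V_k=(M_f)_{f\in\cA_k},\qquad U_{K+1}=(\omega,\cD),\qquad U_k=(V_k,U_{k+1}).
\]
Let $\ell(\cdot)$ denote the total length of a set of frames. The sets $\cD_k$ need not be nested, but $\cD_k\subseteq\bigcup_{l\ge k}\cA_l$ always holds. Therefore
\begin{equation}\label{Eq:Assign}
n\Pi_n=\sum_ky_k\,\Ex\,\ell(\cD_k)\le\sum_kt_k\,\Ex\,\ell(\cA_k).
\end{equation}

We have $\Ent(M\mid\omega,\cD)\ge\Ex\sum_f\ell_f-\kappa$. Expand the left side by the chain rule over $V_K,\dots,V_0$ and then the remaining frames. Each term is at most the expected length of its frames, and these lengths sum to $\Ex\sum_f\ell_f$. So no term falls short of its bound by more than $\kappa$, and
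\begin{equation}\label{Eq:Lower}
\Ent(V_k\mid U_{k+1})\ge\Ex\,\ell(\cA_k)-\kappa .
\end{equation}

\emph{Step 2: pass to a slightly cleaner output.} Let $\xi,\xi'$ be independent sequences of $n$ i.i.d.\ $\cN(0,\Gamma_k)$ vectors, independent of $(M,\omega,\cD)$. Put $Y_k'=HX+\sqrt{\bar\epsilon}\,\xi$. For a set $\cA$ of frames, let $q(\cdot\mid u,\omega,\cA)$ be the distribution of the decoder's estimates of these frames when its input is $u+\sqrt\epsilon\,\xi'$.

Condition on $(M,\omega)$, which fixes $X$, and on $\cD=\mathsf d$, which fixes $\cA_k$. Let $\mathcal E$ be the set of noise sequences $z$ for which the decoder recovers all frames of $\cA_k$ from $HX+z$. The event $\cD=\mathsf d$ forces the state-$k$ noise of Step~1 to lie in $\mathcal E$. Hence $\mathcal E$ has Gaussian measure at least $\Pr[\cD=\mathsf d\mid M,\omega]$. The conditioning does not affect $(\xi,\xi')$, so \eqref{Eq:Borell} gives
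\[
-\Ex\big[\log q(V_k\mid Y_k',\omega,\cA_k)\,\big|\,M,\omega,\cD=\mathsf d\big]\le-\frac1\epsilon\log\Pr[\cD=\mathsf d\mid M,\omega].
\]
Conditional entropy is at most cross-entropy. Averaging therefore yields
\[
\Ent(V_k\mid Y_k',U_{k+1})\le\frac1\epsilon\Ent(\cD\mid M,\omega)\le\frac\kappa\epsilon .
\]
Together with \eqref{Eq:Lower}, this gives
\begin{equation}\label{Eq:Fano}
\Ex\,\ell(\cA_k)\le\MI(V_k;Y_k'\mid U_{k+1})+2\kappa/\epsilon .
\end{equation}

\emph{Step 3: enhance the states to a degraded family.} Let $\widetilde Y_k=X/\bar\epsilon+\zeta_k$, where $\zeta_k$ has i.i.d.\ $\cN(0,E_k)$ symbols and is independent of $(M,\omega,\cD)$. The sequence $Y_k'/\bar\epsilon$ is $HX/\bar\epsilon$ plus independent Gaussian noise of covariance
\[
\Gamma_k/\bar\epsilon\ \succeq\ \Sigma_k\ \succeq\ HE_kH^T .
\]
It can thus be simulated by adding independent noise to $H\widetilde Y_k$. By data processing, \eqref{Eq:Fano} remains true with $\widetilde Y_k$ in place of $Y_k'$.

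For $\Theta\succ0$ write $\gamma(\Theta)=\frac n2\log\det(2\pi e\,\Theta)$, and define
\[
g_k^+=h(\widetilde Y_k\mid U_{k+1})-\gamma(\tau_kB_{k+1}^{-1}),\qquad
g_k^-=h(\widetilde Y_k\mid U_k)-\gamma(\tau_kB_k^{-1}).
\]
These numbers are finite, because $E_k\succ0$ and $X$ has finite power. They satisfy
\begin{equation}\label{Eq:Split}
\MI(V_k;\widetilde Y_k\mid U_{k+1})=nr_k+g_k^+-g_k^- .
\end{equation}

\emph{Step 4: telescope.} Since $E_0=\tau_0B_0^{-1}$, conditioning further on $X$ shows that $g_0^-\ge0$. By \eqref{Eq:Kc},
\[
\tfrac1n\Ex\|\widetilde Y_K\|^2\le P_T/\bar\epsilon^{\,2}+\tr E_K\le dw/\bar\epsilon^{\,2}.
\]
Since $\tau_KB_{K+1}^{-1}=wI$, the Gaussian maximum entropy bound gives $g_K^+\le nd\log(1/\bar\epsilon)$.

For $k<K$ put $s=t_k/t_{k+1}$. Then $E_{k+1}-E_k=\frac{1-s}{s}\tau_kB_{k+1}^{-1}$. Given $U_{k+1}$, the sequence $\sqrt s\,\widetilde Y_{k+1}$ is therefore distributed as $\sqrt s\,\widetilde Y_k+\sqrt{1-s}\,\zeta$, where $\zeta$ is independent of everything else and has i.i.d.\ $\cN(0,\tau_kB_{k+1}^{-1})$ symbols. Apply \eqref{Eq:EPI} for each value of $U_{k+1}$ and average. Using $\tau_k=s\tau_{k+1}$, we obtain
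\[
g_{k+1}^-=h\big(\sqrt s\,\widetilde Y_{k+1}\mid U_{k+1}\big)-\gamma(\tau_kB_{k+1}^{-1})\ge s\,g_k^+ .
\]
Thus $t_kg_k^+\le t_{k+1}g_{k+1}^-$, and
\[
\sum_kt_k(g_k^+-g_k^-)\le g_K^+-t_0g_0^-\le nd\log(1/\bar\epsilon).
\]
Combine this with \eqref{Eq:Assign}, \eqref{Eq:Fano} and \eqref{Eq:Split}, and use $\sum_kt_kr_k=\sum_ky_k\rho_k$. The result is
\[
\Pi_n\le\sum_ky_k\rho_k+d\log\frac1{1-\epsilon}+\frac{2(K+1)\kappa}{\epsilon n}.
\]
The last term does not depend on the code, and it tends to zero.
\end{proof}

\end{document}
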